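# Learning the Pareto Set One Objective at a Time: The Price of Partial Observations in Vector Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\epsilon,\delta)$-PAC Pareto set identification under a polyhedral ordering cone when a pull reveals only $s$ of the $D$ objectives, chosen by the learner. We determine the minimax sample complexity, up to logarithmic factors, for every cone with linearly independent facet normals, every $s$, and every noise class defined by an absolute norm. Under norm-subgaussian noise, the leading term does not depend on $s$: one objective per pull is as good as the whole reward vector. Among norms that treat all objectives alike, this holds for every cone only if the norm is essentially Euclidean. Gap-dependent guarantees behave differently. For every cone, it suffices to replace the factor $\log(1/\delta)$ in their leading term by $\log(1/\delta)+D/s$. Up to logarithms, the added term is avoidable under the componentwise order, yet necessary under a rotated copy of that order.

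## 1 INTRODUCTION

In pure exploration, a learner samples a set of arms until it can name the good ones with prescribed confidence (Even-Dar et al., 2006). When rewards are vectors, the good arms form a Pareto set. Auer et al. (2016) studied its identification under the componentwise order. Ararat and Tekin (2023) allowed incomplete preferences described by a cone $C$ and asked how the sample complexity depends on $C$. For $K$ arms and $\sigma$-norm-subgaussian noise, the PaVeBa algorithm of Karagözlü et al. (2024) uses about $K\beta_2^2\sigma^2/\epsilon^2$ pulls in the worst case, where $\beta_2$ is an ordering complexity of the cone. This is nearly optimal, and PaVeBa also adapts to the gaps between arms. The regime $\delta\to0$ is studied by crepon et al. (2024) and Das et al. (2025).

All of these works observe the whole reward vector at every pull. In applications, objectives are often measured separately. Each property of a candidate molecule, for example, needs its own assay. Bayesian optimization has heuristics for such decoupled evaluations (Hernández-Lobato et al., 2016), and Karagözlü et al. (2024) leave partial observations as an open direction.

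Cycling through the objectives multiplies the number of pulls by $D/s$, and existing results suggest that this loss is real. For unit Gaussian noise, Xue et al. (2026) show that single-objective feedback increases the characteristic time by a factor between $1$ and $D$, and that the componentwise order attains $D$. For the same order and single-objective pairwise comparisons, Shan et al. (2026) obtain a minimax rate proportional to $DK$. To our knowledge, no minimax rate is known for general cones or for norm-subgaussian noise.

We show that the minimax sample complexity is, up to logarithmic factors,

$$K\left[\left(b^2+\frac{\Gamma}{s}\right)\frac{\sigma^2}{\epsilon^2}+\frac{\Lambda\sigma}{s\epsilon}+\frac Ds\right]$$

(Theorems 1 and 2). Here $b^2$ is the constant of the full-feedback problem. The constant $\Gamma$ is what $b^2$ becomes when the unit ball of the noise norm is replaced by its best enclosing axis-aligned ellipsoid. The term with $\Lambda$ is the cost of ruling out rare jumps in single objectives. For box-shaped noise and the componentwise order, $\Gamma=Db^2$, which recovers the factor $D/s$. For norm-subgaussian noise, $\Gamma=b^2=\beta_2^2$ for every cone. Thus, for small $\epsilon$, the worst-case guarantee of PaVeBa is attainable with one number per pull in place of $D$.

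We then turn to gap-dependent bounds under norm-subgaussian noise. The leading term of PaVeBa's bound survives for every cone after $D/s$ is *added* to its logarithmic factor (Theorem 3). Under the componentwise order, extra logarithms suffice instead (Theorem 4). For a suitable rotation of the positive orthant, every algorithm pays $D/s$ up to logarithms (Theorem 5). Under full feedback, these two cones define the same problem. So no rotation-invariant quantity, including the ordering complexity, can describe the gap-dependent price of partial observations.

Several of our tools are borrowed. Importance sampling of coordinates comes from attribute-efficient regression (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). Sampling according to estimated second moments appears in Antos et al. (2010) and Kukliansky and Shamir (2015), and it already suggests our Euclidean leading term as $\epsilon\to0$. To obtain the right rate at every $\epsilon$, we avoid estimating individual variances. We instead run a noisy version of the portfolio iteration of Cover (1984) over the facets of the cone, and average the iterates as Cohen et al. (2019) do for John ellipsoids. Theorem 5 uses a subspace of Kashin (1977) to make adaptive choices of objectives useless. It then applies the moment-matching method for testing positivity (Juditsky and Nemirovski, 2002; Blanchard et al., 2018).

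## 2 PROBLEM DEFINITION

Let $\mathcal X$ be a set of $K\ge2$ arms. Each arm $x$ has a fixed reward law on $\mathbb R^D$ with mean $f(x)$. In one *pull*, the learner chooses an arm $x$ and a set $J\subseteq[D]$ with $|J|\le s$. A reward $Y=f(x)+\eta$ is drawn independently of the past, and the learner reads $Y_j$ for $j\in J$. Full feedback is the case $s=D$. The objectives may be dependent, and the noise law may differ between arms. The learner knows only that

$$\mathbb P\{\|\eta\|\ge u\}\le2e^{-u^2/(2\sigma^2)}\quad\text{for all }u\ge0.\tag{1}$$

Here $\|\cdot\|$ is a known *absolute* norm, meaning one that is invariant under sign changes of coordinates. Its dual is $\|\cdot\|_*$. The Euclidean norm gives the norm-subgaussian class (Jin et al., 2019), and the maximum norm covers bounded rewards. We will use the elementary facts

$$|\xi_j|\,\|e_j\|\le\|\xi\|,\qquad\sum_j|a_j\xi_j|\le\|a\|_*\|\xi\|,\qquad\mathbb E\|\eta\|^2\le4\sigma^2.\tag{2}$$

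As in Karagözlü et al. (2024), let $C=\{\xi:W\xi\ge0\}$, where $W\in\mathbb R^{N\times D}$ has full row rank and Euclidean unit rows $w_n^{\mathsf T}$. We delete objectives that do not affect the order, so $W$ has no zero column. Write $\mu\preceq_C\nu$ if $\nu-\mu\in C$. The Pareto set $P^*$ consists of the arms $x$ for which $f(x)\preceq_Cf(y)$ implies $f(y)\preceq_Cf(x)$.

Let $\alpha_n=\max\{w_n^{\mathsf T}u:u\in C,\|u\|_2\le1\}$, $a_n=w_n/\alpha_n$, and $h(\xi)=\min_na_n^{\mathsf T}\xi$. The gap functions of Ararat and Tekin (2023, Propositions 4.2 and 4.3) are

$$m(x,y)=h(f(y)-f(x))^+,\qquad M(x,y)=\min\{\|u\|_2:u\in C,\ f(x)\preceq_Cf(y)+u\}.$$

Their constant $\beta_1$ is the least number for which $M(x,y)\le\beta_1d(f(y)-f(x),C)$ always holds, where $d$ is Euclidean distance. Their constant $\beta_2$ is the supremum of $h(\xi)/\min_nw_n^{\mathsf T}\xi$ over $\operatorname{int}(C)$. Since $W\xi$ ranges over all of $\mathbb R^N$, we have $\beta_2=\max_n\|a_n\|_2$. Put $\beta=\max\{\beta_1,\beta_2\}$ and $\Delta^*(x)=\max_{y\in P^*}m(x,y)$.

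**Definition 1** (Karagözlü et al., 2024). *Let $\epsilon>0$ and $\delta\in(0,1)$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, with probability at least $1-\delta$, it stops and returns a set $\hat P\supseteq P^*$ with $\Delta^*(x)\le\epsilon$ for all $x\in\hat P$.*

The minimax rate involves three constants:

$$b=\max_n\|a_n\|_*,\qquad\Lambda=\sum_{j=1}^D\lambda_j\ \text{ with }\ \lambda_j=\max_n\frac{|a_{nj}|}{\|e_j\|},$$

$$\Gamma=\min\Big\{\max_n\sum_j\frac{a_{nj}^2}{t_j}\ :\ t\in(0,\infty)^D,\ \sum_jt_j\xi_j^2\le\|\xi\|^2\text{ for all }\xi\Big\}.\tag{3}$$

The constraint in (3) says that the ellipsoid $\{\sum_jt_j\xi_j^2\le1\}$ contains the unit ball. The minimum is attained because $t_j\le\|e_j\|^2$ and the objective diverges as any $t_j\to0$. Also, $\lambda_j\le b$, so $\Lambda\le Db$.

For gap-dependent results, we use the gaps of Karagözlü et al. (2024). Set $\Delta(x)=\Delta^*(x)$ for $x\notin P^*$. For $x\in P^*$, set

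$$\Delta(x)=\min\Big\{\min_{y\in P^*\setminus\{x\}}\min\{M(x,y),M(y,x)\},\ \min_{y\notin P^*}\big(M(y,x)+2\Delta^*(y)\big)\Big\}.$$

Throughout, $\ell=\log_2(2D)$. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 3 PARETO COORDINATE SAMPLING

Our algorithm, Pareto Coordinate Sampling (PaCoS), first learns how often to read each objective of an arm. Fix an arm and drop it from the notation. Given a center $c\in\mathbb R^D$ and a positive probability vector $p$, a *$(c,p)$-pull* draws $J_1,\dots,J_s$ independently from $p$ and reads these objectives in one pull. It then forms

$$\hat Y=c+\frac1s\sum_{i=1}^s\frac{Y_{J_i}-c_{J_i}}{p_{J_i}}e_{J_i},\qquad G_n=\frac1s\sum_{i=1}^s\left(\frac{a_{nJ_i}(Y_{J_i}-c_{J_i})}{p_{J_i}}\right)^2.$$

Let $v_j=\operatorname{Var}(Y_j)$, $u_j=\mathbb E(Y_j-c_j)^2$, and $V_n(p)=\sum_ja_{nj}^2u_j/p_j$. Conditioning on $Y$ gives

$$\mathbb E\hat Y=f,\qquad\mathbb EG_n=V_n(p),\qquad\operatorname{Cov}(\hat Y)\preceq\operatorname{Cov}(\eta)+\frac1s\operatorname{diag}\Big(\frac{u_j}{p_j}\Big),\tag{4}$$

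where $\preceq$ is the semidefinite order. We therefore want one $p$ that makes every $V_n(p)$ small.

Let $t$ attain (3), and let $\Gamma_n=\sum_ja_{nj}^2/t_j\le\Gamma$. For a probability vector $q$ on $[N]$, define

$$p(q)_j=\frac12\sum_nq_n\frac{a_{nj}^2}{t_j\Gamma_n}+\frac{\lambda_j}{2\Lambda}.\tag{5}$$

Whatever the noise law is, this choice satisfies

$$\sum_nq_nV_n(p(q))\le2\Gamma\sum_jt_ju_j.\tag{6}$$

Algorithm 1 turns this bound on an average into a bound on the maximum by moving weight to facets with large variance. Below, $\mathrm{MoM}_{k,B}$ denotes the median of $k$ averages of $B$ independent copies each, and $c_0$ is a large absolute constant.

**Algorithm 1** Design$(\theta,\delta')$

1. Let $k$ be the least odd integer with $k\ge8\log(4D^2/\delta')$. Let $T=\lceil\ell\rceil$ and $B=\lceil c_0(1+\ell\sigma^2\Lambda(b+\Lambda/s)/\theta)\rceil$.
2. Read every objective $k$ times. Let $c_j$ be the median of the readings of objective $j$.
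3. Let $q^1$ be uniform on $[N]$. For $\tau=1,\dots,T$:
   - Set $p^\tau=p(q^\tau)$ and make $kB$ fresh $(c,p^\tau)$-pulls.
   - Set $U_n^\tau=\theta+2\,\mathrm{MoM}_{k,B}(G_n)$ and $Z^\tau=\sum_nq_n^\tau U_n^\tau$.
   - Set $q_n^{\tau+1}=q_n^\tau U_n^\tau/Z^\tau$.
4. Return $c$, $\bar p=\frac1T\sum_\tau p^\tau$, and $\hat V=2\max_\tau Z^\tau$.

PaCoS runs Design on each arm with $\theta=b^2\sigma^2+\ell\Lambda\sigma\epsilon$ and $\delta'=\delta/K$. From fresh $(c,\bar p)$-pulls, it computes

$$\hat\mu_n(x)=\mathrm{MoM}_{k,B'}(a_n^{\mathsf T}\hat Y),\qquad B'=\left\lceil\frac{64}{\epsilon^2}\Big(4b^2\sigma^2+\frac{240\Gamma\sigma^2+4\theta}{s}\Big)\right\rceil.$$

It returns the arms $x$ for which $\min_n(\hat\mu_n(y)-\hat\mu_n(x))\le\epsilon/2$ for every $y$.

For Euclidean noise, we also use an elimination variant, PaCoS-E. Its logic follows Auer et al. (2016) and PaVeBa, but it keeps track of pairs of arms.

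**Algorithm 2** PaCoS-E

1. Declare every ordered pair of distinct arms *open*. An arm is *active* while it belongs to an open pair.
2. For $i=0,1,\dots$, while an open pair remains:
   - Set $r_i=\sigma2^{-i}$ and $\delta_i=\delta/(2(i+1)^2)$.
   - Run a comparison on the active arms. It labels some open pairs *dominated* or *safe*.
   - Discard each $x$ for which some pair $(x,y)$ is labeled dominated.
   - Close all safe pairs and all pairs containing a discarded arm.
3. Return the arms that were not discarded.

The default comparison estimates each active mean to Euclidean accuracy $r_i$, using Design with the coordinate vectors in place of the $a_n$. With $\hat\xi=\hat f(y)-\hat f(x)$, it labels $(x,y)$

$$\text{dominated if }h(\hat\xi)>2\beta_2r_i,\qquad\text{safe if }h(\hat\xi)\le\epsilon-2\beta_2r_i\ \text{ or }\ d(\hat\xi,C)>2r_i.\tag{7}$$

The supplementary §2 specifies this estimator and gives a cheaper comparison for the componentwise order.

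## 4 TECHNICAL ANALYSIS

**Learning Which Objectives to Read.** All upper bounds rest on the following guarantee. The proofs for this part and the next are in the supplementary §1.

**Proposition 1.** *Let $\theta\ge b^2\sigma^2/D$ and $v=\sum_jt_jv_j$, so that $v\le4\sigma^2$. Design makes*

$$O\left(k\Big(\frac Ds+\ell+\frac{\ell^2\sigma^2\Lambda(b+\Lambda/s)}{\theta}\Big)\right)$$

*pulls. With probability at least $1-3\delta'/4$, we have $u_j\le5v_j$ for all $j$ and*

$$\max_nV_n(\bar p)\le\hat V\le60\Gamma v+4\theta.$$

**Minimax Sample Complexity.** Define

$$\Phi=\Big(b^2+\frac\Gamma s\Big)\frac{\sigma^2}{\epsilon^2}+\frac{\Lambda\sigma}{s\epsilon}+\frac Ds.$$

**Theorem 1.** *PaCoS is $(\epsilon,\delta)$-PAC, and its number of pulls is always*

$$O\left(K\Big[\Big(b^2+\frac\Gamma s\Big)\frac{\sigma^2}{\epsilon^2}+\frac{\ell\Lambda\sigma}{s\epsilon}+\frac Ds+\ell^2\Big]\log\frac{KD}\delta\right).$$

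**Theorem 2.** *Let $\delta\le1/4$. Every $(\epsilon,\delta)$-PAC algorithm makes $\Omega(K\Phi)$ pulls in expectation on some instance. If $\Gamma\sigma^2/\epsilon^2+\Lambda\sigma/\epsilon\ge432D$, this improves to $\Omega(K\Phi\log(1/\delta))$.*

The bracket in Theorem 1 is $O(\ell^2\Phi)$. The two theorems therefore match up to logarithms for each cone and each norm, at all values of $K$, $s$, and $\epsilon$. For the Euclidean norm, the constraint in (3) reads $t_j\le1$, so $\Gamma=b^2=\beta_2^2$. This gives our main conclusion for the noise model of PaVeBa.

**Corollary 1.** *Under norm-subgaussian noise, the minimax sample complexity is*

$$K\Big(\frac{\beta_2^2\sigma^2}{\epsilon^2}+\frac{\Lambda\sigma}{s\epsilon}+\frac Ds\Big)$$

*up to logarithmic factors. If $\epsilon\le\beta_2\sigma/(D\ell)$, then PaCoS with $s=1$ makes $O(K\beta_2^2\sigma^2\epsilon^{-2}\log(KD/\delta))$ pulls.*

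Up to an absolute constant, the last bound is no larger than the full-feedback bound of Karagözlü et al. (2024, Theorem 1).

**Remark 1.** *Corollary 1 compares worst cases. Under full feedback, the hardest noise is concentrated along one facet normal. Isotropic noise with the same total variance is much easier under full feedback, and partial observations can lose this advantage. The corollary says that no noise law makes them costlier, to leading order, than the full-feedback worst case.*

In general, the leading term exceeds $b^2\sigma^2/\epsilon^2$ by the factor $1+\Gamma/(sb^2)$. The next result identifies the largest value of $\Gamma/b^2$.

**Proposition 2.** *Suppose that the norm is also invariant under permutations of coordinates. Let $r_-$ and $r_+$ be its minimum and maximum on the Euclidean unit sphere. Then $\sup_C\Gamma/b^2=(r_+/r_-)^2$.*

For the $p$-norm, this equals $D^{|1-2/p|}$. It equals $1$ only for multiples of the Euclidean norm.

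**Gap-Dependent Sample Complexity.** In the rest of this section, the noise norm is Euclidean. Let

$$\gamma_x=1+\frac{\beta\sigma}{\max\{\Delta(x),\epsilon\}},\qquad L_x=\log\frac{2KD\log(e\gamma_x)}{\delta}.$$

With full feedback, PaVeBa uses $O(\sum_x\gamma_x^2\log(KD\gamma_x/\delta))$ pulls. The next two theorems are proved in the supplementary §2.

**Theorem 3.** *For every cone, with probability at least $1-\delta$, PaCoS-E returns a set satisfying Definition 1 within*

$$O\left(\sum_x\Big[\gamma_x^2\Big(L_x+\frac Ds\Big)+\gamma_x\frac Ds\,\ell L_x\Big]\right)\text{ pulls.}$$

**Theorem 4.** *Let $C=\mathbb R_+^D$ and $s=1$. With the comparison in the supplementary §2.3, the same conclusion holds within*

$$O\left(\sum_x(\gamma_x^2+D\gamma_x)\,\ell^2L_x^2\right)\text{ pulls.}$$

In Theorem 4, as in Corollary 1, the coefficient of the quadratic term depends on $D$ only logarithmically. This cannot be extended to all cones.

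**Theorem 5.** *For every $D\ge200$, there is an orthogonal matrix $W$ whose cone has the following property. Let $s\in[D]$, $\Delta>0$, $\epsilon\le\Delta/\sqrt D$, and $\delta\le1/4$. For every $(\epsilon,\delta)$-PAC algorithm, there is a two-arm instance with both gaps in $[\Delta,2\Delta]$ on which the algorithm makes*

$$\Omega\left(\frac{D}{s\,\ell^4}\cdot\frac{\sigma^2}{\Delta^2}\right)$$

*pulls with probability at least $1/3$.*

This cone is congruent to $\mathbb R_+^D$, and both have $\beta=1$. Take $s=1$, $\delta=1/4$, and two arms with gaps of order $\Delta=\sigma/D$. The orthant then needs $O(\ell^4\sigma^2/\Delta^2)$ pulls, while its rotation needs $\Omega(D\ell^{-4}\sigma^2/\Delta^2)$.

**Remark 2.** *On the same cone, $\Omega(\sigma^2\Delta^{-2}\log(1/\delta))$ expected pulls are also necessary; see the supplementary §3.3. Hence the multiplier $L_x+D/s$ in Theorem 3 cannot be improved in general, apart from logarithms. We do not claim optimality on each instance.*

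The proof of Theorem 5, in the supplementary §3, spreads the evidence for Pareto optimality thinly over half of the facets. Their normals span a subspace that contains no nearly sparse vector. A diffuse prior on the orthogonal complement then hides whatever a learner could gain by concentrating on a few objectives.

## 5 EXAMPLES

Table 1 evaluates $\Phi$ for several cones. A half-space corresponds to linear scalarization with a unit weight vector $w$ that has no zero entry. A Hadamard orthant has an orthogonal $W$ with entries $\pm1/\sqrt D$. In all rows, $\alpha_n=1$.

| Noise norm | Cone | $b^2$ | $\Gamma$ | $\Lambda$ | Order of $\Phi$ for $\epsilon\le\sigma$ |
|---|---|---|---|---|---|
| Euclidean | $\mathbb R_+^D$ | $1$ | $1$ | $D$ | $\sigma^2/\epsilon^2+D\sigma/(s\epsilon)$ |
| Euclidean | Hadamard orthant | $1$ | $1$ | $\sqrt D$ | $\sigma^2/\epsilon^2+D/s$ |
| Euclidean | Half-space | $1$ | $1$ | $\lVert w\rVert_1$ | $\sigma^2/\epsilon^2+D/s$ |
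| Maximum | $\mathbb R_+^D$ | $1$ | $D$ | $D$ | $D\sigma^2/(s\epsilon^2)$ |
| Maximum | Half-space | $\lVert w\rVert_1^2$ | $\lVert w\rVert_1^2$ | $\lVert w\rVert_1$ | $\lVert w\rVert_1^2\sigma^2/\epsilon^2+D/s$ |

Table 1: Minimax number of pulls per arm, up to logarithmic factors.

The first row has a simple interpretation. Up to logarithms, reading $1+D\epsilon/\sigma$ objectives per pull is necessary and sufficient for the full-feedback rate under the componentwise order.

## 6 CONCLUSION

We determined the minimax cost of partial observations in cone-ordered Pareto set identification, up to logarithmic factors. Under norm-subgaussian noise, this cost is of lower order for every cone. The gap-dependent cost can differ by nearly a factor of $D$ between congruent cones. It remains open to describe that cost for each cone, to remove the logarithmic factors, and to extend Theorem 2 to linearly dependent facet normals.

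---

# Supplementary Materials

## 1 PROOFS FOR THE MINIMAX BOUNDS

### 1.1 Preliminary Results

We first record the standard median bound, which follows from the inequalities of Hoeffding and Chebyshev.

**Lemma 1.** *Let $k$ be odd. If $k$ independent variables each lie in an interval with probability at least $3/4$, their median lies in it with probability at least $1-e^{-k/8}$. In particular, with this probability, $\mathrm{MoM}_{k,B}$ of a variable with variance at most $V$ is within $2\sqrt{V/B}$ of its mean.*

**Lemma 2.** *Suppose that $|c_j-f_j|\le2\sqrt{v_j}$ and $p_j\ge\lambda_j/(2\Lambda)$ for all $j$, and that $\theta\ge b^2\sigma^2/D$. Then*

$$\operatorname{Var}(G_n)=O\left(1+\frac{\ell\sigma^2\Lambda(b+\Lambda/s)}\theta\right)(V_n(p)+\theta)^2.$$

*Proof.* Drop the index $n$. Put $z=Y-c$, $\Psi=\|\eta\|+4\sigma$, and $g(\xi)=\sum_ja_j^2\xi_j^2/p_j$. Then

$$V=\mathbb Eg(z)=\mathbb Eg(\eta)+g(f-c).$$

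By (2), $\sqrt{v_j}\|e_j\|\le2\sigma$, and hence $|z_j|\|e_j\|\le\Psi$. Since $|a_j|/p_j\le2\Lambda\|e_j\|$, both $|a_jz_j|/p_j$ and $|a_j\eta_j|/p_j$ are at most $2\Lambda\Psi$. This gives

$$g(z)\le4\Lambda^2\Psi^2,\qquad\operatorname{Var}(G\mid Y)\le\frac1s\sum_jp_j\Big(\frac{a_jz_j}{p_j}\Big)^4\le\frac{4\Lambda^2\Psi^2}sg(z).$$

It also gives $g(\eta)\le2\Lambda\Psi\sum_j|a_j\eta_j|\le2\Lambda b\Psi^2$. Consequently,

$$g(z)\le2g(\eta)+2g(f-c)\le4\Lambda b\Psi^2+2V.$$

As $\mathbb E[G\mid Y]=g(z)$, we obtain

$$\operatorname{Var}(G)\le\mathbb E\operatorname{Var}(G\mid Y)+\mathbb E[g(z)^2]\le4\Lambda\Big(b+\frac\Lambda s\Big)\mathbb E[\Psi^2g(z)]+2V^2.$$

By (1), $\mathbb E\Psi^8=O(\sigma^8)$. By the Cauchy–Schwarz inequality and (1), there is $R\ge4\sigma$ with $R^2=O(\ell\sigma^2)$ and $\mathbb E[\Psi^4\mathbf 1\{\Psi>R\}]\le\sigma^4/D^3$. Using $\Lambda\le Db$, we get

$$\mathbb E[\Psi^2g(z)]\le R^2V+4\Lambda^2\sigma^4/D^3\le R^2(V+\theta).$$

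The claim follows because $V+\theta\le(V+\theta)^2/\theta$. □

### 1.2 Proof of Proposition 1

Design makes $k\lceil D/s\rceil+TkB$ pulls, which is the stated amount. The bound $v\le\mathbb E\|\eta\|^2\le4\sigma^2$ follows from the constraint in (3).

By Lemma 1, each inequality $|c_j-f_j|\le2\sqrt{v_j}$ fails with probability at most $e^{-k/8}$. When they all hold, $u_j\le5v_j$ and Lemma 2 applies in every round, conditionally on the past. For a large enough $c_0$, each estimate $\mathrm{MoM}_{k,B}(G_n)$ is then within $(V_n(p^\tau)+\theta)/2$ of $V_n(p^\tau)$, except with probability $e^{-k/8}$. This means that

$$V_n(p^\tau)\le U_n^\tau\le3V_n(p^\tau)+2\theta.$$

There are $D+NT\le3D^2$ failure events, so their total probability is at most $3\delta'/4$. Suppose that none occurs.

By (6), $Z^\tau\le30\Gamma v+2\theta$, which proves the upper bound on $\hat V$. Moreover,

$$1\ge q_n^{T+1}=\frac1N\prod_{\tau=1}^T\frac{U_n^\tau}{Z^\tau}.$$

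The arithmetic–geometric mean inequality and Hölder's inequality now give

$$V_n(\bar p)\le\sum_j\prod_\tau\Big(\frac{a_{nj}^2u_j}{p_j^\tau}\Big)^{1/T}\le\prod_\tau V_n(p^\tau)^{1/T}\le\prod_\tau(U_n^\tau)^{1/T}\le N^{1/T}\max_\tau Z^\tau\le\hat V,$$

since $N\le D\le2^T$. □

The proof uses $D$ only as an upper bound on $N$ and on the number of coordinates. It therefore also applies to a subvector of the reward.

### 1.3 Proof of Theorem 1

On the event of Proposition 1, (2) and (4) give

$$\operatorname{Var}(a_n^{\mathsf T}\hat Y)\le4b^2\sigma^2+(240\Gamma\sigma^2+4\theta)/s.$$

By Lemma 1, all $N$ estimates of an arm are $\epsilon/4$-accurate, except with a further probability $Ne^{-k/8}\le\delta'/4$. Thus, with probability at least $1-\delta$, all pairs satisfy

$$\Big|\min_n(\hat\mu_n(y)-\hat\mu_n(x))-h(f(y)-f(x))\Big|\le\epsilon/2.$$

If $x\in P^*$, then $h(f(y)-f(x))\le0$ for every $y$, so $x$ is returned. If $x$ is returned, then $m(x,y)\le\epsilon$ for every $y$.

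For each arm, Design costs $O(k(D/s+\ell+\ell\sigma(b+\Lambda/s)/\epsilon))$ pulls, and estimation costs $kB'$. The stated bound follows from $\ell b\sigma/\epsilon\le b^2\sigma^2/\epsilon^2+\ell^2$. □

### 1.4 Proof of Theorem 2

Fix a PAC algorithm. Let $(K-1)\mathcal N$ be the supremum of its expected number of pulls over all instances. We may assume that this is finite. Put $L=\log(1/(2.4\delta))$, so that $L\ge\frac13\log(1/\delta)$. Note that centered noise with $\|\eta\|\le\sigma$ satisfies (1).

By full row rank, there is $\xi_0$ with $a_n^{\mathsf T}\xi_0=2\epsilon$ for all $n$. In a *base instance*, arm $x_0$ has the deterministic reward $\xi_0$, and the other arms share a mean-zero law $Q$. Each of these other arms must be rejected.

Fix $x\ne x_0$. An *alternative* replaces the law of $x$ by a law $Q'$ whose mean $\mu'$ satisfies $a_n^{\mathsf T}\mu'=3\epsilon$ for some $n$. Then $x$ is Pareto optimal. So the event that the algorithm stops and rejects $x$ has probability at least $1-\delta$ in the base instance, and at most $\delta$ in the alternative.

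Let $n_J$ be the expected number of pulls of $(x,J)$ in the base instance, and let $n_j=\sum_{J\ni j}n_J$. Apply the chain rule and data processing at a finite horizon, and let the horizon grow. As in Kaufmann et al. (2016, Lemma 1), this yields

$$\sum_Jn_J\,\mathrm{KL}(Q_J\|Q'_J)\ge\mathrm{kl}(1-\delta,\delta)\ge L,\tag{S.1}$$

where $Q_J$ and $Q'_J$ are the marginals on $J$. Also, $\sum_jn_j\le s\sum_Jn_J$. Each estimate below holds for every $x\ne x_0$, and therefore bounds $\mathcal N$.

*Step 1: noise in one direction.* Choose $n$ and $\xi$ with $\|\xi\|=1$ and $a_n^{\mathsf T}\xi=b$. Let $Q$ be the law of $\sigma\xi$ times a standard Gaussian, and let $Q'$ be its shift by $3\epsilon\xi/b$. Every divergence in (S.1) is at most $9\epsilon^2/(2b^2\sigma^2)$. Hence

$$\mathcal N\ge\frac{2b^2\sigma^2L}{9\epsilon^2}.\tag{S.2}$$

*Step 2: unread objectives.* Let $Q$ be the point mass at $0$. For each $j$, a point mass at a suitable multiple of $e_j$ is an alternative. The probability of stopping and rejecting $x$ without reading its objective $j$ is the same in both instances, so it is at most $\delta$. Thus $n_j\ge1-2\delta\ge1/2$, and

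$$s\mathcal N\ge D/2.\tag{S.3}$$

*Step 3: rare jumps.* Keep the same $Q$, and suppose that $\pi_j:=3\epsilon/(\sigma\lambda_j)\le1/2$. Let $Q'$ put mass $\pi_j$ on one of the points $\pm\sigma e_j/\|e_j\|$ and the remaining mass on $0$. For the appropriate sign, this is an alternative. Its divergence in (S.1) is $-\log(1-\pi_j)\le2\pi_j$ if $j\in J$, and zero otherwise. Hence $n_j\ge L\sigma\lambda_j/(6\epsilon)$. The weaker bound $n_j\ge L(\sigma\lambda_j/(6\epsilon)-1)$ holds for all $j$, so

$$s\mathcal N\ge L\Big(\frac{\Lambda\sigma}{6\epsilon}-D\Big).\tag{S.4}$$

*Step 4: the least favorable variances.* Consider the convex sets

$$\mathcal U=\Big\{t>0:\max_n\sum_ja_{nj}^2/t_j\le1\Big\},\qquad\mathcal V=\operatorname{conv}\{(\xi_j^2)_j:\|\xi\|\le1\}.$$

The second is compact. For $t\in\mathcal U$, dividing $t$ by $\max_{v\in\mathcal V}t^{\mathsf T}v$ gives a feasible point of (3). Hence this maximum is at least $\Gamma$. By the minimax theorem (Sion, 1958), some $v^*\in\mathcal V$ satisfies $t^{\mathsf T}v^*\ge\Gamma$ for all $t\in\mathcal U$.

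Average $v^*$ with a strictly positive element of $\mathcal V$. The result is the vector of second moments of a finitely supported law on the unit ball. Scale this law by $\sigma/2$ and multiply its coordinates by independent uniform signs. We obtain a mean-zero law $Q$, supported on $\{\|\eta\|\le\sigma/2\}$, whose variances $v_j>0$ satisfy

$$\sum_jt_jv_j\ge\Gamma\sigma^2/8\quad\text{for all }t\in\mathcal U.\tag{S.5}$$

Use this $Q$ in the base instance, and put $\bar n_j=n_j+\sigma\lambda_jL/(3\epsilon)$. We claim that

$$\sum_ja_{nj}^2v_j/\bar n_j\le9\epsilon^2/L\quad\text{for all }n.\tag{S.6}$$

Suppose that the left side equals $V>9\epsilon^2/L$ for some $n$. Set $\varphi_j=3\epsilon a_{nj}/(\bar n_jV)$. On the support of $Q$, we have $|a_{nj}\eta_j|\le\lambda_j\sigma/2$, and so

$$|\varphi_j\eta_j|\le\frac{9\epsilon^2}{2LV}<\frac12.$$

Let $Q'$ have density $\prod_j(1+\varphi_j\eta_j)$ with respect to $Q$. Averaging over the signs shows that $Q'$ is a probability law with mean $(\varphi_jv_j)_j$, and that $Q'_J$ has density $\prod_{j\in J}(1+\varphi_j\eta_j)$ with respect to $Q_J$. The centered noise of $Q'$ has norm at most $\sigma$, and $\sum_ja_{nj}\varphi_jv_j=3\epsilon$. So $Q'$ is an alternative.

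Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we have $\mathrm{KL}(Q_J\|Q'_J)\le\sum_{j\in J}\varphi_j^2v_j$. The left side of (S.1) is then at most

$$\sum_j\bar n_j\varphi_j^2v_j=9\epsilon^2/V<L,$$

a contradiction. This proves (S.6).

By (S.6), the vector with entries $9\epsilon^2\bar n_j/(Lv_j)$ belongs to $\mathcal U$. Substituting it into (S.5) gives $\sum_j\bar n_j\ge\Gamma\sigma^2L/(72\epsilon^2)$. Therefore

$$s\mathcal N\ge L\Big(\frac{\Gamma\sigma^2}{72\epsilon^2}-\frac{\Lambda\sigma}{3\epsilon}\Big).\tag{S.7}$$

*Step 5: combining the bounds.* Let $A=\Gamma\sigma^2/\epsilon^2+\Lambda\sigma/\epsilon$. Adding three times (S.4) to (S.7) gives $4s\mathcal N\ge L(A/72-3D)$. If $A\ge432D$, then $\mathcal N\ge LA/(576s)=\Omega(L(A+D)/s)$. Otherwise, (S.3) gives $\mathcal N=\Omega((A+D)/s)$. Together with (S.2), this proves both claims. □

### 1.5 Proof of Proposition 2

The constant vector $t_j=r_-^2$ is feasible in (3), and $\|a\|_*\ge\|a\|_2/r_+$ for all $a$. Hence $\Gamma/b^2\le(r_+/r_-)^2$.

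For the converse, duality provides a Euclidean unit vector $w\ge0$ with $\|w\|_*=1/r_+$. After an arbitrarily small perturbation, $w$ is positive and its $D$ cyclic shifts are linearly independent. Use these shifts as the rows of $W$. Each row lies in $C$, so $\alpha_n=1$ and $b=\|w\|_*$.

If $t$ is feasible in (3), so is the average of its cyclic shifts. Thus $\frac1D\sum_jt_j\le r_-^2$. Averaging over $n$ now gives

$$\max_n\sum_j\frac{w_{nj}^2}{t_j}\ge\frac1D\sum_j\frac1{t_j}\ge\frac1{r_-^2}.$$

Letting the perturbation vanish completes the proof. □

## 2 PROOFS FOR THE GAP-DEPENDENT UPPER BOUNDS

### 2.1 Analysis of the Elimination Scheme

We say that a comparison has *resolution* $\rho$ if every open pair $(x,y)$ satisfies three conditions:

- (C1) It is labeled dominated only if $m(x,y)>0$, and safe only if $m(x,y)\le\epsilon$.
- (C2) It is labeled dominated if $m(x,y)>\rho$, and safe if $M(x,y)>\rho$.
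- (C3) It receives a label if $\rho\le\epsilon$.

**Lemma 3.** *Suppose that each phase $i$ has resolution $4\beta r_i$. Then PaCoS-E returns a set satisfying Definition 1, and arm $x$ is active only in phases with $2^i\le24\gamma_x$.*

*Proof.* The algorithm stops by (C3). By (C1), no Pareto arm is discarded. If $x$ is returned and $y\in P^*\setminus\{x\}$, then $(x,y)$ was closed as safe. This proves correctness.

Suppose that $(x,y)$ is still open after phase $i$, and let $\rho=4\beta r_i$. Then $\rho>\epsilon$ and $M(x,y)\le\rho$. Every arm $z$ that is still undiscarded has $\Delta^*(z)\le\rho$. Otherwise, $m(z,z^*)>\rho$ for some $z^*\in P^*$. That pair could not have been closed earlier, so $z$ would have been discarded in phase $i$.

We claim that $\Delta(x),\Delta(y)\le3\rho$. This is now clear for a non-Pareto member of the pair.

If $y\in P^*$, then $\Delta(y)\le M(x,y)+2\Delta^*(x)\le3\rho$, whether or not $x\in P^*$.

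If $x\in P^*$, choose $y^*\in P^*$ with $f(y)\preceq_Cf(y^*)$, taking $y^*=y$ when $y\in P^*$. If $y^*\ne x$, then $\Delta(x)\le M(x,y^*)\le M(x,y)\le\rho$. If $y^*=x$, then $y\notin P^*$ and $M(y,x)=0$, so $\Delta(x)\le2\rho$.

Hence an arm active in phase $i+1$ satisfies $\max\{\Delta(x),\epsilon\}\le12\beta\sigma2^{-i}$, which gives the claim. □

### 2.2 Proof of Theorem 3

We use Theorem 1 of Lugosi and Mendelson (2019) in the following form. There is an absolute constant $c_1$ such that, for $\delta''\in(0,1)$ and $n\ge c_1\log(2/\delta'')$, an estimator based on $n$ i.i.d. vectors with unknown covariance $\Sigma$ has Euclidean error at most

$$c_1\Big(\sqrt{\operatorname{tr}(\Sigma)/n}+\sqrt{\|\Sigma\|_{\rm op}\log(2/\delta'')/n}\Big)$$

with probability at least $1-\delta''$.

Consider phase $i$, and write $r=r_i$. On each active arm, run Design with the vectors $e_1,\dots,e_D$, for which $b=\Gamma=1$ and $\Lambda=D$. Use $\theta=\sigma^2+\ell D\sigma r$ and $\delta'=\delta_i/K$. This costs $O(k\ell2^iD/s)$ pulls.

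On the event of Proposition 1, we have $u_j/\bar p_j\le240\sigma^2+4\theta$ and $\sum_ju_j\le20\sigma^2$. Also, $\bar p_j\ge1/(2D)$ by (5). By (4), the covariance $\Sigma$ of $\hat Y$ therefore satisfies

$$\|\Sigma\|_{\rm op}=O(\sigma^2+\ell D\sigma r/s),\qquad\operatorname{tr}(\Sigma)=O(D\sigma^2/s).$$

Apply the estimator above with $\delta''=\delta'/4$. It achieves accuracy $r$ from

$$O\big(4^i(k+D/s)+2^ik\ell D/s\big)$$

pulls. Thus all active means are $r$-accurate with probability at least $1-\delta_i$.

On this event, $\hat\xi$ is within $2r$ of $\xi=f(y)-f(x)$. The function $h$ is $\beta_2$-Lipschitz, and $d(\cdot,C)$ is $1$-Lipschitz. Moreover, $M(x,y)>4\beta r$ implies $d(\xi,C)>4r$, and $d(\xi,C)>0$ implies $m(x,y)=0$. These facts show that (7) satisfies (C1)–(C3) with $\rho=4\beta r$.

Since $\sum_i\delta_i\le\delta$, Lemma 3 applies with probability at least $1-\delta$. In the phases where $x$ is active, $k=O(L_x)$. Summing the geometric series proves the theorem. □

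### 2.3 Proof of Theorem 4

Here $\beta=1$, $h(\xi)=\min_j\xi_j$, and $M(x,y)=\|(f(x)-f(y))^+\|_2$. We subsample objectives at geometric rates, a device familiar from streaming algorithms (Indyk and Woodruff, 2005).

*The comparison.* Fix phase $i$, and let $r=r_i$ and $S=\lceil3\log(2K^2/\delta_i)\rceil$. For each power of two $\omega\in[1,D]$, set $\rho_\omega=r/\sqrt{\omega\ell}$ and run $S$ independent trials. There are at most $\ell$ values of $\omega$.

A trial draws a uniform set $J$ of $\lceil D/\omega\rceil$ objectives, shared by all arms. On the subvector $Y_J$ of each active arm, it runs Design with the coordinate vectors and

$$\theta=\sigma^2/\omega+\ell|J|\sigma\rho_\omega,\qquad\delta'=\delta_i/(2K\ell S).$$

Let $\bar V=3840\sigma^2/\omega+4\theta$. If $\hat V>\bar V$, the trial skips the arm. Otherwise, it estimates each $f_j$, $j\in J$, by $\mathrm{MoM}_{k,B'}(\hat Y_j)$ with $B'=\lceil4\bar V/\rho_\omega^2\rceil$.

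Form $\hat\xi=\hat f(y)-\hat f(x)$ from the first trial with $\omega=1$, provided that neither arm was skipped. Label $(x,y)$ dominated if $h(\hat\xi)>2r$, and safe if $h(\hat\xi)\le\epsilon-2r$. Also label it safe if any trial finds $\hat f_j(x)-\hat f_j(y)>2\rho_\omega$.

*Its resolution.* For $s=1$, we have $\operatorname{Var}(\hat Y_j)\le\mathbb E(\hat Y_j-c_j)^2=u_j/\bar p_j$. By Proposition 1 and Lemma 1, the following hold with probability at least $1-\delta_i/2$:

- Every computed estimate is $\rho_\omega$-accurate.
- An arm is skipped only if $\sum_{j\in J}v_j>64\sigma^2/\omega$.

No arm is then skipped at $\omega=1$, and $\rho_1\le r$. This gives (C1), (C3), and the first half of (C2) at resolution $4r$.

Now suppose that $M(x,y)>4r$. Let $d_1\ge\dots\ge d_D$ be the sorted entries of $(f(x)-f(y))^+$. Grouping indices dyadically gives

$$16r^2<\sum_jd_j^2\le\sum_\omega\omega d_\omega^2.$$

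So, for some $\omega$, at least $\omega$ objectives satisfy $f_j(x)-f_j(y)>4\rho_\omega$.

A trial at this scale misses all of them with probability at most $(1-\omega/D)^{D/\omega}\le1/e$. For each of the two arms, $\mathbb E\sum_{j\in J}v_j\le8\sigma^2/\omega$. By Markov's inequality, this sum exceeds $64\sigma^2/\omega$ with probability at most $1/8$. Thus $J$ avoids all three failures with probability greater than $1/3$.

Except with probability $K^2e^{-S/3}\le\delta_i/2$, every such pair has a trial that avoids them, and that trial labels it safe. Hence the phase has resolution $4r$ with probability at least $1-\delta_i$.

*Its cost.* One trial costs

$$O\Big(k\Big(D+\frac{\sigma^2}{\omega\rho_\omega^2}+\frac{\ell|J|\sigma}{\rho_\omega}\Big)\Big)=O\Big(k\Big(D+\ell4^i+\frac{\ell^{3/2}D2^i}{\sqrt\omega}\Big)\Big)$$

pulls per arm. The whole phase therefore costs $O(Sk\ell^2(4^i+D2^i))$ pulls per active arm. While $x$ is active, both $S$ and $k$ are $O(L_x)$. Lemma 3 and a sum over phases finish the proof. □

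## 3 PROOF OF THE LOWER BOUND FOR A ROTATED ORTHANT

Let $d=\lfloor D/2\rfloor\ge100$. By Kashin (1977), there are an absolute constant $\kappa$ and a $d$-dimensional subspace $E\subseteq\mathbb R^D$ on which $\|v\|_2\le\kappa\|v\|_1/\sqrt D$.

Let the rows of $W_1$ and $W_2$ be orthonormal bases of $E$ and $E^\perp$, and stack them to form $W$. For $z\in\mathbb R^d$, apply the Hahn–Banach theorem to the functional $v\mapsto z^{\mathsf T}W_1v$ on $(E,\|\cdot\|_1)$. This gives a vector $\xi_z$ with

$$W_1\xi_z=z,\qquad\|\xi_z\|_\infty\le\kappa\|z\|_2/\sqrt D.\tag{S.8}$$

Arm 1 always returns $0$. Arm 2 has mean $\xi=W_1^{\mathsf T}z+W_2^{\mathsf T}\zeta$ and noise $\mathcal N(0,\sigma^2I/D)$. This noise satisfies (1), because $\mathbb Ee^{\|\eta\|_2^2/(2\sigma^2)}=(1-1/D)^{-D/2}\le2$.

### 3.1 Adaptive Observations Are No Better Than One Isotropic Observation

**Lemma 4.** *Let $\chi>0$ and $n_0\le\chi\sigma^2/(2\kappa^2s)$. Let $\zeta$ be Gaussian, independent of $z$, with any fixed mean and covariance $R^2I$, where $R^2=2\kappa^2/\chi$. For two priors $\Pi_0,\Pi_1$ on $z$, let $\mathbb P_0,\mathbb P_1$ be the resulting laws of the history of an algorithm up to $n_0$ pulls. Then*

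$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathrm{TV}\big(\Pi_0*\mathcal N(0,I/\chi),\ \Pi_1*\mathcal N(0,I/\chi)\big).$$

*Proof.* Include the internal randomness of the algorithm in the history. Relative to $\xi=0$, the history has likelihood $\exp(o^{\mathsf T}\xi-\frac12\xi^{\mathsf T}H\xi)$. Here $o$ is a function of the history, and $H$ is diagonal, with $H_{jj}$ equal to $D/\sigma^2$ times the number of readings of objective $j$ of arm 2. In particular, $\operatorname{tr}H\le Dsn_0/\sigma^2$.

Integrate out $\zeta$. Relative to $z=0$, the likelihood becomes $\exp(g^{\mathsf T}z-\frac12z^{\mathsf T}Sz)$, where $g$ and $S$ are functions of the history. The matrix $S$ is the Schur complement given by

$$z^{\mathsf T}Sz=\min_{\zeta'}\Big\{(W_1^{\mathsf T}z+W_2^{\mathsf T}\zeta')^{\mathsf T}H(W_1^{\mathsf T}z+W_2^{\mathsf T}\zeta')+\|\zeta'\|_2^2/R^2\Big\}.$$

Choose $\zeta'=W_2\xi_z$, which has norm at most $\kappa\|z\|_2$. By (S.8),

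$$z^{\mathsf T}Sz\le\kappa^2\Big(\frac{sn_0}{\sigma^2}+\frac1{R^2}\Big)\|z\|_2^2\le\chi\|z\|_2^2.$$

Hence $S\preceq\chi I$ for every history.

Now reveal an extra vector $g'$ whose law, given $z$ and the history, is $\mathcal N((\chi I-S)z,\chi I-S)$. This can only increase total variation. Relative to $z=0$, the extended experiment has likelihood

$$\exp\big((g+g')^{\mathsf T}z-\chi\|z\|_2^2/2\big).$$

This integrates to one for every $z$, so $g+g'\sim\mathcal N(0,\chi I)$ under $z=0$. The likelihood ratios therefore have the same joint law as those of one observation from $\mathcal N(z,I/\chi)$. In particular, the total variation distance between the two mixtures is the same in both experiments. □

### 3.2 Two Priors With Matching Moments

**Lemma 5.** *For each integer $k\ge1$, there are probability laws $\nu_0$ on $[0,1]$ and $\nu_1$ on $\{-k^{-2}\}\cup[0,1]$ such that $\nu_1(\{-k^{-2}\})\ge0.4$ and*

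$$\mathrm{TV}(\nu_0*\mathcal N(0,1),\nu_1*\mathcal N(0,1))\le2^{(1-k)/2}.$$

*Proof.* Let $T_k$ be the Chebyshev polynomial, and let $0=x_0<\dots<x_k=1$ satisfy $T_k(1-2x_i)=(-1)^i$. Let $l_i$ be the value at $-k^{-2}$ of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_il_i=1$, and $l_i$ has sign $(-1)^i$. Hence

$$\sum_i|l_i|=T_k(1+2/k^2)\le\cosh2,\qquad Z:=\sum_il_i^+\le\frac{1+\cosh2}2<2.5.$$

Let $\nu_0$ put mass $l_i^+/Z$ on $x_i$. Let $\nu_1$ put mass $l_i^-/Z$ on $x_i$ and mass $1/Z$ on $-k^{-2}$. By the interpolation formula, these laws have the same moments up to order $k$.

Let $D_j$ be the difference of their $j$th moments, so $|D_j|\le2$. Expanding the smoothed densities in Hermite polynomials and applying the Cauchy–Schwarz inequality gives

$$\mathrm{TV}\le\frac12\Big(\sum_{j>k}\frac{D_j^2}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}2^{1-j}\Big)^{1/2}=2^{(1-k)/2}.\qquad\square$$

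### 3.3 Proof of Theorem 5

Set

$$k=\lceil2\log_2(20d)\rceil+1,\qquad a=\frac{2\Delta}{\sqrt d},\qquad\chi=\frac1{(2ak^2)^2},\qquad n_0=\Big\lfloor\frac{\chi\sigma^2}{2\kappa^2s}\Big\rfloor.$$

Under $\Pi_i$, $i\in\{0,1\}$, let the entries of $z$ be independent copies of $a(1+2k^2u)$ with $u\sim\nu_i$. Take $\zeta$ as in Lemma 4, with a mean so large that $\min_j\zeta_j\ge2\Delta$ with probability at least $0.99$. Lemmas 4 and 5, with subadditivity over the $d$ entries, give

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le d\,2^{(1-k)/2}\le0.05.$$

Let $F$ be the event that the algorithm stops within $n_0$ pulls and returns a set containing arm 1.

Under the first prior, with probability at least $0.99$, every entry of $W\xi$ is at least $a>\epsilon$. Arm 1 must then be rejected. Hence $\mathbb P_0(F)\le\delta+0.01\le0.26$, and so $\mathbb P_1(F)\le0.31$.

Under the second prior, each entry of $z$ equals $-a$ with probability at least $0.4$ and is positive otherwise. Call an instance *good* if at least $d/4$ entries equal $-a$ and $\min_j\zeta_j\ge2\Delta$. By Hoeffding's inequality, good instances have prior probability at least $1-e^{-0.045d}-0.01\ge0.97$. On each of them,

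$$M(1,2)=\|(W\xi)^-\|_2\in[\Delta,2\Delta],\qquad M(2,1)=\|(W\xi)^+\|_2\ge2\Delta.$$

So both arms are Pareto optimal, and both gaps lie in $[\Delta,2\Delta]$.

On some good instance, $F$ has probability at most $0.31/0.97<1/3$. On that instance, the algorithm stops within $n_0$ pulls with probability at most $1/3+\delta<2/3$. Finally,

$$n_0+1>\frac{d\,\sigma^2}{32\kappa^2k^4s\Delta^2},$$

and $k=O(\ell)$. This proves the theorem. □

For Remark 2, let $W\xi=(-\Delta,2\Delta,\dots,2\Delta)$, and give arm 2 Gaussian noise of variance $\sigma^2$ along $w_1$ only. Both gaps equal $\Delta$. Shifting the mean of arm 2 by $3\Delta w_1$ forces the rejection of arm 1 and contributes divergence at most $9\Delta^2/(2\sigma^2)$ per pull. The argument behind (S.1) then gives $\Omega(\sigma^2\Delta^{-2}\log(1/\delta))$ expected pulls.
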